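# The Cost of Reflecting at Leaves in the Uniformed Patroller Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *uniformed patroller game*, a Patroller follows a Markov chain on a network. An Attacker, who sees him only when he is at her node, begins an attack lasting $m$ periods once he has been away for a number of periods of her choosing. Alpern and Katsikas conjectured that, on every network and for every $m$, it is optimal for the Patroller to *reflect* at leaves, that is, to leave them at once. We disprove this conjecture and measure how badly it can fail, placing no cap on the Attacker's delay. For $m=2$ it fails on a tree. For every $m\ge2$ there are arbitrarily large planar networks, with $n$ nodes and maximum degree six, on which reflecting divides the interception probability by a factor of order at least $\sqrt n/\log^3 n$. Conversely, the factor is at most $32b$ whenever every block (biconnected component) of the network has at most $b$ nodes. For each $m$ and all large $b$, this bound is sharp up to a factor $O(\log^3 b)$.

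## 1 Introduction

A guard who reaches the end of a blind corridor can turn back at once, or he can linger. Lingering looks wasteful, since the spot has just been inspected and the rest of the building is unattended. But if the guard can be recognized, an intruder can time her attack by his departures, and a pause may be what keeps his next visit unpredictable. This paper asks how much such pauses can be worth.

In the patrolling game of Alpern, Morton and Papadaki (2011), an Attacker needs $m$ consecutive periods at a node of a network, and the Patroller wins if he visits that node during one of them. Alpern and Katsikas (2019) gave the Patroller a uniform. In their game he commits to a Markov chain. The Attacker waits at a node and starts her attack when he has been absent from it for $d$ consecutive periods.

They proved that the Patroller should reflect at the leaves of a star when $m$ is $2$, $4$ or odd, and they found the same numerically on short lines. On this evidence they conjectured that reflection is optimal for all networks and all $m$. Alpern, Chleboun, Katsikas and Lin (2022) continued the study of a Patroller who works from a central base. They again found that he should never spend two consecutive periods at any other location. To our knowledge, the general conjecture has remained open.

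We show that it is false. For $m=2$ it fails by a few percent on a spider with many legs of length two (Proposition 1). Our main example is a *necklace* of $L$ cycles, each of length $2L$, with leaves attached to every node. For large even $L$ and $2\le m\le L/2$, a Patroller who waits at the leaves intercepts every attack with probability of order at least $m/L^3$. Against any reflecting Patroller, an Attacker whose delay is not capped can hold this probability to $O(m\log^3L/L^4)$. In terms of the number $n$ of nodes, the loss is of order at least $\sqrt n/\log^3n$ (Proposition 4). We also prove that the loss is at most $32b$ on any network whose blocks have at most $b$ nodes. For each $m$ and large $b$, the worst loss is therefore linear in $b$ up to logarithmic factors (Proposition 6).

The reason is as follows. To cross the necklace quickly, the Patroller must treat the two sides of each cycle as one-way lanes. But an Attacker who sees him go down a one-way lane knows that he will not be back soon. A rare, long pause at a nearby leaf removes her certainty and costs little time. The Patroller cannot make such a pause on the lane itself: having no memory, he would pause there on nearly every passage.

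Patrolling without a uniform was studied on the line by Papadaki et al. (2016). Lin (2022) showed that uniforms cost nothing when a stream of patrollers is dispatched around a perimeter. Markovian patrols are also used in robotic surveillance; see Duan, Paccagnan and Bullo (2021) for an attacker who always sees the patroller, and Duan, George and Bullo (2020) for the entropy of return times. John et al. (2026) study the gain from enlarging the state space of the chain.

Two of our ingredients come from the theory of random walks. Pairs of one-way lanes are the device used to speed up Markov chains by Diaconis, Holmes and Neal (2000) and Chen, Lovász and Pak (1999), although our lanes belong to the network and not to the Patroller's memory. Our general bound uses the method of random paths for estimating effective resistance; see Lyons and Peres (2016).

Section 2 sets out the model and the facts about Markov chains that we need. Section 3 treats the spider. Section 4 constructs the necklace and a good patrol on it, and Section 5 bounds all reflecting patrols there. Section 6 deals with general networks, and Section 7 concludes.

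## 2 Formal Model

A network $Q$ is a finite connected simple graph with $n\ge3$ nodes. A *patrol* is an irreducible Markov chain $(X_t)$ on its nodes, with transition matrix $P$, which in each period either stays put or moves along an edge. We write $\nu$ for its stationary distribution. A patrol is *symmetric* if $P$ is invariant under all automorphisms of $Q$. It is *reflecting* if $P(\ell,\ell)=0$ at every leaf $\ell$. A reflecting patrol may wait at any other node.

Let $H_i=\min\{t\ge0:X_t=i\}$ and $T_i=\min\{t\ge1:X_t=i\}$. An attack is a pair $(i,d)$ with $d\ge1$ and $\Pr_i(T_i>d)>0$. It starts in the $d$-th consecutive period of the Patroller's absence from $i$ and lasts $m\ge2$ periods. Its interception probability, and the amount that the patrol guarantees, are

$$\pi_m(i,d)=\Pr\nolimits_i(T_i\le d+m-1\mid T_i>d),\qquad V_m(P)=\inf_{i,d}\pi_m(i,d).$$

Alpern and Katsikas cap $d$ by a parameter $D$, and then check that longer delays do not alter their numerical solutions. We allow all delays.

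As in their paper, the Patroller moves first and must respect the symmetries of $Q$. So the value $V(Q,m)$ is the supremum of $V_m(P)$ over symmetric patrols. Let $V^R(Q,m)$ be the supremum over symmetric reflecting patrols. Their Conjecture 1 implies the following.

**Conjecture (Alpern and Katsikas).** *$V^R(Q,m)=V(Q,m)$ for all $Q$ and all $m\ge2$.*

Observe that $V_2(P)\ge\eta$ if and only if

$$\Pr\nolimits_i(T_i=t)\ge\eta\Pr\nolimits_i(T_i\ge t)\qquad\text{for all nodes } i\text{ and all }t\ge2. \tag{1}$$

Applying (1) in $m-1$ successive periods gives

$$V_m(P)\ge1-(1-V_2(P))^{m-1}\ge\frac{(m-1)V_2(P)}{1+(m-1)V_2(P)}. \tag{2}$$

### 2.1 Results from Markov chain theory

Write $h(P)=\max_{x,y}E_xH_y$, and let $\kappa(x,y)=E_xH_y+E_yH_x$ be the commute time. We use the following standard facts about finite irreducible chains (Aldous and Fill 2002, Chapters 2, 3 and 5).

* **(F1)** The sum $\sum_z\nu(z)E_xH_z$ does not depend on $x$.
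* **(F2)** For $x\ne y$ we have $\nu(x)\Pr_x(H_y<T_x)=1/\kappa(x,y)$. In a round trip from $x$ to $y$ and back, the expected number of moves from $u$ to $w$ is $\kappa(x,y)\nu(u)P(u,w)$.
* **(F3)** For the random walk with edge and loop weights $\gamma$, the commute time is the sum of the weighted degrees times the effective resistance $R_\gamma(x,y)$. This resistance is the least energy $\sum_e\vartheta(e)^2/\gamma(e)$ of a unit flow $\vartheta$ from $x$ to $y$. Its reciprocal is a minimum of linear functions of $\gamma$, and hence is concave in $\gamma$.
* **(F4)** A chain on a tree is reversible. If $xy$ is an edge and $A$ is the set of nodes on the $x$ side of it, then $E_xH_y=\nu(A)/(\nu(x)P(x,y))$.

We draw two consequences. First, a good patrol has small hitting times. Suppose $V_m(P)>0$. Stationarity gives $\Pr_\nu(H_y=d)=\nu(y)\Pr_y(T_y>d)$. For $d\ge1$ we also have $\Pr_y(T_y>d+m-1)\le(1-V_m(P))\Pr_y(T_y>d)$. Summing over $d\ge k\ge1$,

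$$\Pr\nolimits_\nu(H_y\ge k+m-1)\le(1-V_m(P))\Pr\nolimits_\nu(H_y\ge k).$$

This yields the first of the inequalities

$$E_\nu H_y\le\frac{m-1}{V_m(P)},\qquad h(P)\le\frac{2(m-1)}{V_m(P)}. \tag{3}$$

For the second, average $E_xH_y\le E_xH_z+E_zH_y$ over $z\sim\nu$. By (F1), the first term on the right averages to $\sum_z\nu(z)E_\nu H_z$.

Second, let $P$ be any reversible irreducible chain. Let $P^{(i)}$ be $P$ with the row and column of $i$ deleted, and put $\psi(x)=P(x,i)$ for $x\ne i$. For $t\ge2$, reversibility gives $\Pr_i(T_i=t)=\langle\psi,(P^{(i)})^{t-2}\psi\rangle_\nu/\nu(i)$. By the spectral theorem,

$$\Pr\nolimits_i(T_i=t)=\sum_\lambda w_\lambda\lambda^{t-2},\qquad \Pr\nolimits_i(T_i\ge t)=\sum_\lambda\frac{w_\lambda\lambda^{t-2}}{1-\lambda}. \tag{4}$$

Here $w_\lambda\ge0$, $0^0=1$, and $\lambda\in(-1,1)$ runs over the eigenvalues of $P^{(i)}$. The matrix $(I-P^{(i)})^{-1}$ is nonnegative with row sums $E_xH_i$, so $1/(1-\lambda)\le h(P)$. Hence

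$$\Pr\nolimits_i(T_i=t)\ge\Pr\nolimits_i(T_i\ge t)/h(P)\qquad\text{for even }t\ge2. \tag{5}$$

## 3 The Spider Network $Y_k$

The spider $Y_k$, for $k\ge3$, has a center $o$ and $k$ legs. Each leg consists of a middle node adjacent to $o$ and a leaf adjacent to the middle node. In this section $m=2$.

### 3.1 Patrols that pause everywhere

Fix $0<s<1/2$ and let $P=sI+(1-s)S$, where $S$ is the simple random walk. Under $S$, every mean hitting time is at most the commute time between $o$ and a leaf, which is $8k$. So $h(P)\le8k/(1-s)$.

Fix a node $i$. Since $Y_k$ is bipartite, $\langle\psi,(S^{(i)})^r\psi\rangle_\nu=0$ for odd $r$. The spectral measure of $\psi$ under $S^{(i)}$ is therefore symmetric about $0$. So the terms of (4) can be grouped in pairs of equal weight, with eigenvalues $\lambda_\pm=s\pm(1-s)\xi$ and $0\le\xi<1$.

Choose $t_0$, depending only on $s$, with $(1-2s)^{t_0-2}\le s$, and let $t\ge t_0$. If $\lambda_-^{t-2}\ge0$, the pair contributes to the two sums of (4) in a ratio of at least $1/h(P)$. If $\lambda_-^{t-2}<0$, then $|\lambda_-|\le(1-2s)\lambda_+$. Apart from its weight, the pair then contributes at least $(1-s)\lambda_+^{t-2}$ to the first sum and at most $h(P)\lambda_+^{t-2}$ to the second. Thus (1) holds for $t\ge t_0$ with $\eta=(1-s)^2/(8k)$.

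For $2\le t<t_0$, the Patroller can step from $i$ to a neighbor other than $o$, stay there $t-2$ times, and step back. This has probability at least

$$(1-s)^2s^{t-2}/2, \tag{6}$$

which exceeds $\eta$ when $k$ is large. Since $s$ is arbitrary, $\liminf_k kV(Y_k,2)\ge1/8$.

### 3.2 Upper bounds

Take any symmetric patrol and put $r=P(o,o)$. Let $\alpha$ and $\beta$ be the stationary probabilities of a move in a given direction along a given inner and outer edge, respectively. Then $\nu(o)=k\alpha/(1-r)$, each middle node has mass at least $\alpha+\beta$, and each leaf has mass at least $\beta$. Hence

$$k(A\alpha+2\beta)\le1,\qquad\text{where } A=2+\frac r{1-r}.$$

Each leg has mass at most $1/k$. For a leaf $\ell$, (F4) gives $E_oH_\ell\ge(1-1/k)(1/\alpha+1/\beta)$. From outside its leg, $\ell$ can be reached only through $o$. By (3) and the Cauchy–Schwarz inequality,

$$\frac1{V_2(P)}\ge E_\nu H_\ell\ge\Big(1-\frac1k\Big)^2\Big(\frac1\alpha+\frac1\beta\Big)\ge\Big(1-\frac1k\Big)^2k\big(\sqrt A+\sqrt2\big)^2. \tag{7}$$

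Since $A\ge2$, it follows that $\limsup_k kV(Y_k,2)\le1/8$.

Now suppose that the patrol reflects, and let the Attacker choose a middle node $w$ with $d=2$. A Patroller who had left $w$ for its leaf would already be back, so she knows that he left for the center. With $p=(1-r)/k$,

$$\pi_2(w,2)=\frac{rp}{1-p}\le\frac{r(1-r)}{k-1}. \tag{8}$$

If $r\le1/7$, then $r(1-r)\le6/49$ in (8). If $r>1/7$, then $A>13/6$, so $(\sqrt A+\sqrt2)^2>49/6$ in (7). We have proved the following.

**Proposition 1.** *On the spider with $m=2$,*

$$\lim_{k\to\infty}kV(Y_k,2)=\frac18,\qquad\limsup_{k\to\infty}kV^R(Y_k,2)\le\frac6{49}<\frac18.$$

*In particular, the conjecture fails on the tree $Y_k$ for all large $k$.*

**Remark.** A fixed cap $D\ge2$ on the delay does not rescue the conjecture. By (6), the patrol with $s=1/2$ then guarantees $2^{-D-2}$ for every $k$. By (8), a symmetric reflecting patrol guarantees at most $1/(4(k-1))$.

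## 4 The Necklace Network $N_L$

In this section and the next, $L$ is even and larger than an absolute constant. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Take *junctions* $j_0,\dots,j_L$. For each ordered pair $(a,a')$ with $|a-a'|=1$, add a new path of $L$ edges, called the *lane* from $j_a$ to $j_{a'}$. Consecutive junctions are thus opposite nodes of a cycle of length $2L$. Call the nodes so far the *core*. Attach two leaves to every core node, and a third leaf to the first inner node of each lane.

The result is $N_L$. It is an undirected planar network of maximum degree six, with $n=6L^2-L+3$ nodes. The third leaves mark the directions of the lanes, so every automorphism maps lanes to lanes and preserves their directions.

The *core walk* $Z_0,Z_1,\dots$ follows each lane from start to finish, and at a junction chooses uniformly among the lanes that start there. We define a patrol $P^*$ as follows.

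* At a core node, with probability $1/2$ the Patroller *advances*, making one step of the core walk. With probability $1/L$ he begins a *detour*, moving to a uniformly chosen leaf of that node. Otherwise he stays put.
* At a leaf, he returns to the core with probability $1/L$ and otherwise stays put.

This patrol is irreducible and symmetric. We shall verify (1) with $\eta=c/L^3$.

The patrol can be generated from three independent ingredients: the core walk, the choices of leaves, and a *clock*. The clock records in each period whether the Patroller is in the core or at a leaf, and which type of move he makes. Let $\tau_k$ be the time at which his $k$-th advance brings him to $Z_k$.

### 4.1 The core walk

The indices of the successive junctions visited by $Z$ form a simple random walk $W$ on the path $\{0,\dots,L\}$. Let $p_r$ denote its $r$-step transition probabilities. Give the node lying $e$ steps after $j_a$, where $0\le e<L$, the *phase* $aL+e \bmod 2L$. Each step of $Z$ raises the phase by one. So, given $Z_0=x$, the event $Z_k=v$ is possible only for $k$ in one residue class modulo $2L$. We call these $k$ *admissible*.

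Fix a core node $v$. Let $j_u$ be $v$ itself if $v$ is a junction, and the start of the lane containing $v$ otherwise.

**First returns.** Start $Z$ at $v$, put $W_0=u$, and let $R$ be the time of the first return of $Z$ to $v$. Given its direction, an excursion of $W$ from $u$ is an excursion of simple random walk from the end of a path with at most $L$ edges. That walk has $h\le L^2$. By (5), an excursion that has not ended before an even time ends at that time with conditional probability at least $L^{-2}$.

Condition on the times up to $2r$ at which $W$ is at $u$, and on the direction taken after each of them. This determines whether $R>2Lr$. With conditional probability at least $L^{-2}$ we have $W_{2r+2}=u$. If $v$ is an inner node, its lane is then chosen with probability at least $1/2$. Hence

$$\Pr\nolimits_v(R=2L(r+1))\ge\frac{\Pr_v(R>2Lr)}{2L^2}\qquad(r\ge0).$$

Inspection of two steps of $W$ shows that $\Pr_x(Z_{2L}=v)\le3/4$ for every core node $x$. So $\Pr_v(R>2Lr)\ge\frac14\Pr_v(R>2L(r-1))$. Together these give

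$$\Pr\nolimits_v(R=k)\ge\frac{\Pr_v(R>a)}{8L^2}\qquad\text{if } a\ge0,\ \ 2L\mid k,\ \ a+L\le k<a+3L. \tag{9}$$

**Transition probabilities.** The walk $W$ is the image of simple random walk on $\mathbb Z$ under the map that folds $\mathbb Z$ onto $\{0,\dots,L\}$. The usual binomial estimates give $p_r(a,u)\ge c/\sqrt{r+1}$ whenever $r\equiv a-u \pmod 2$ and $(a-u)^2\le r$. The preimage of $u$ consists of at most two residue classes modulo $2L$, and the binomial distribution is unimodal. So we always have $p_r(a,u)\le C/\sqrt{r+1}+C/L$.

Suppose $x$ lies $e$ steps before $j_a$ and $v$ lies $e'$ steps after $j_u$, with $0\le e,e'<L$. An admissible $k\ge2L$ has the form $e+rL+e'$ with $r\ge1$ and $r\equiv a-u\pmod2$. Then $\Pr_x(Z_k=v)$ lies between $p_r(a,u)/2$ and $p_r(a,u)$. The condition $(a-u)^2\le r$ holds if $x=v$, and also if $k\ge2L^3$. Thus, for admissible $k\le40L^3$,

$$\Pr\nolimits_x(Z_k=v)\ge c/L\qquad\text{if }x=v\text{ or }k\ge2L^3. \tag{10}$$

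For every core node $x$ and every $k\le40L^3$, we also get $\Pr_x(Z_k=v)\le C(1+k/L)^{-1/2}$. Only one index in $2L$ is admissible, so

$$\sum_{s<k}\Pr\nolimits_x(Z_s=v,\ Z_k=v)\le C\sum_{\substack{s<k\\ s\text{ admissible}}}\Big(1+\frac sL\Big)^{-1/2}\Big(1+\frac{k-s}L\Big)^{-1/2}\le C. \tag{11}$$

### 4.2 The clock

A single detour is enough to spread out the time of an advance. We claim that, from either state of the clock,

$$\Pr(\tau_r=14L,\text{ and exactly one detour begins before then})\ge c/L\qquad\text{for }L\le r<3L. \tag{12}$$

If the Patroller starts at a leaf, he reaches the core within $L$ periods with probability at least $1/2$. Consider his first $12L$ moves from core nodes. With probability $(1-1/L)^{12L-1}\ge c$, exactly one of them begins a detour and that one is among the first $L$. The probability that fewer than $3L$ of them are advances tends to zero. So, with probability at least $c$, he reaches the core in time, makes this single detour, and makes at least $3L$ advances.

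In that case the detour precedes the $r$-th advance, and $\tau_r=s+G$. Here $s\le13L$, and $G$ is the time spent at the leaf during the detour. The variable $G$ is geometric with mean $L$ and is independent of everything else just considered. It equals $14L-s$ with probability at least $L^{-1}(1-1/L)^{14L}\ge c/L$. This proves (12).

### 4.3 Attacks at core nodes

Start the Patroller at a core node $v$. For $2\le t\le14L$, an immediate detour gives

$$\Pr\nolimits_v(T_v=t)\ge L^{-2}(1-1/L)^{t-2}\ge c/L^2.$$

For $t>14L$, put $t'=t-14L$ and condition on the clock up to time $t'$. There are two ways in which $T_v>t'$ can occur.

In the first, the Patroller has been at a leaf of $v$ since time $1$. Then $T_v=t$ with conditional probability $L^{-1}(1-1/L)^{14L-1}\ge c/L$.

In the second, his first move was an advance, so that $T_v=\tau_R$. If he has made $a$ advances by time $t'$, then $T_v>t'$ exactly when $R>a$. Let $k$ be the multiple of $2L$ in $[a+L,a+3L)$. By (9), (12) and the independence of the clock and the core walk, the conditional probability that $R=k$ and $\tau_k=t$ is at least $cL^{-3}\Pr_v(R>a)$.

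Averaging gives $\Pr_v(T_v=t)\ge cL^{-3}\Pr_v(T_v>t')$. So (1) holds at $v$ with $\eta=c/L^3$.

### 4.4 Attacks at leaves

Let $\ell$ be a leaf of $v$, and put $t_0=40L^3$. We first show, for a core node $x$, that

$$\Pr\nolimits_x(H_\ell=t)\ge c/L^3\qquad\text{if }x=v\text{ and }1\le t\le t_0,\ \text{ or if }t_0-L\le t\le t_0. \tag{13}$$

Let $x=v$ and $t\le100L$. For $t\le2$, the Patroller can enter $\ell$ directly, after at most one pause. For $t\ge3$, he can enter another leaf of $v$, return to $v$ at time $t-1$, and then enter $\ell$. This has probability at least

$$\frac1{2L}\Big(1-\frac1L\Big)^{t-3}\frac1L\cdot\frac1{3L}\ge\frac c{L^3}.$$

In the remaining cases $t>100L$. Put $t'=t-1-14L$. Between successive advances, the Patroller makes on average $2$ moves from the core and $2/L$ detours, each of mean length $L$. So $E\tau_k=4k$. The expected number of detours begun by time $t'$ is at most $t/L$. By Markov's inequality, with probability at least $1/2$ he has by then made at least $\lfloor t'/16\rfloor$ advances and begun at most $4t/L$ detours.

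If he has made $a$ advances by time $t'$, apply (12) from that time with $r=k-a$, where $k$ is the admissible index in $[a+L,a+3L)$. Note that $\lfloor t'/16\rfloor+L\ge t/16$. Define the disjoint events

$$A_k=\{\tau_k=t-1,\text{ and at most }5t/L\text{ detours begin before then}\}.$$

We have shown that

$$\sum_{\substack{t/16\le k\le t\\ k\text{ admissible}}}\Pr(A_k)\ge\frac cL. \tag{14}$$

In both cases of (13), estimates (10) and (11) apply to every $k$ in this sum.

We must also make sure that the Patroller has not entered $\ell$ earlier. Let $G_s$ be the number of detours during his stay at $Z_s$. The pieces of the clock between successive advances are independent and identically distributed, and $A_k$ is unchanged when the first $k$ pieces are permuted. Therefore

$$E[G_s\mid A_k]\le\frac{5t}{Lk}\le\frac{80}L\qquad(0\le s<k).$$

Let $M=\sum_{s<k}G_s\mathbf 1\{Z_s=v\}$ be the number of detours made from $v$ before time $\tau_k$. By independence, (10) and (11),

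$$E[M\mid A_k,\ Z_k=v]\le\frac{80}L\sum_{s<k}\Pr\nolimits_x(Z_s=v\mid Z_k=v)\le C.$$

Each of these detours misses $\ell$ with probability at least $1/2$, independently. By Jensen's inequality applied to $2^{-M}$, they all miss it with conditional probability at least $2^{-C}$. The move at time $t$ then enters $\ell$ with probability at least $1/(3L)$. Combining this with (10) and (14),

$$\Pr\nolimits_x(H_\ell=t)\ge\frac cL\cdot\frac cL\cdot2^{-C}\cdot\frac1{3L},$$

which proves (13).

From a leaf other than $\ell$, the Patroller reaches the core within $L$ periods with probability at least $1/2$. So (13) gives $\Pr_x(H_\ell=t_0)\ge c/L^3$ for every node $x\ne\ell$. For $t>t_0$, the Markov property at time $t-t_0$ now gives

$$\Pr\nolimits_v(H_\ell=t)\ge cL^{-3}\Pr\nolimits_v(H_\ell>t-t_0).$$

Together with (13), this shows that $\Pr_v(H_\ell=t)\ge cL^{-3}\Pr_v(H_\ell\ge t)$ for all $t\ge1$. Since $\Pr_\ell(T_\ell=t+1)=\Pr_v(H_\ell=t)/L$, condition (1) holds at $\ell$ as well.

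Thus $V_2(P^*)\ge c/L^3$, and (2) gives the following result.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all large even $L$ and all $2\le m\le L/2$, the symmetric patrol $P^*$ on $N_L$ satisfies $V_m(P^*)\ge c(m-1)/L^3$.*

## 5 Reflecting Patrols on $N_L$

Now let $P$ be any reflecting patrol on $N_L$, symmetric or not, and let $2\le m\le L/2$. Put $\Lambda=\lceil9\log_2L\rceil$. We aim to show that $V_m(P)\le C\Lambda^3(m-1)/L^4$, so we may assume that

$$V_m(P)\ge(m-1)/L^4. \tag{15}$$

By (3), it follows that $h(P)\le2L^4$.

### 5.1 Traffic on a single lane

Fix a lane and, disregarding its direction, label its nodes $0,1,\dots,L$ from one junction to the other. Put

$$f_i=\nu(i-1)P(i-1,i),\qquad g_i=\nu(i)P(i,i-1),\qquad\mu=\sum_{i=1}^Lf_i.$$

By stationarity, the *current* $J=f_i-g_i$ does not depend on $i$. We choose the order of the labels so that $J\ge0$. The rates at which the lane is crossed in the two directions are

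$$\varphi^+=f_1\Pr\nolimits_1(H_L<H_0),\qquad\varphi^-=g_L\Pr\nolimits_{L-1}(H_0<H_L).$$

Suppose first that $J>0$. For $x\le y$ let

$$\rho(x,y)=\prod_{x<i\le y}\frac{g_i}{f_i}\le\exp\Big(-\sum_{x<i\le y}\frac J{f_i}\Big).$$

For $x<y<L$ we have

$$f_{y+1}\big(\rho(x,y+1)-\rho(x,y)\big)+g_y\big(\rho(x,y-1)-\rho(x,y)\big)=-J\rho(x,y)+J\rho(x,y)=0.$$

So $\rho(x,\cdot)$ is harmonic strictly between $x$ and $L$, if each leaf is given the value of its neighbor. Optional stopping gives, for $x<y\le L$,

$$\Pr\nolimits_y(H_L<H_x)=\frac{1-\rho(x,y)}{1-\rho(x,L)}\ge1-\rho(x,y). \tag{16}$$

It follows that $\varphi^+=J/(1-\rho(0,L))$ and $\varphi^-=\rho(0,L)\varphi^+$. Now $\sum_i1/f_i\ge L^2/\mu$, and $1/(1-e^{-q})\le1+1/q$ for $q>0$. Hence

$$\varphi^\pm\le J+\mu/L^2. \tag{17}$$

This also holds when $J=0$. If some $f_i$ vanishes, then $\varphi^\pm=0$. Otherwise $y\mapsto\sum_{i\le y}1/f_i$ is harmonic, and $\varphi^\pm=(\sum_i1/f_i)^{-1}\le\mu/L^2$.

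### 5.2 Attacking a lane with a strong current

We claim that (15) forces

$$J\le L^{-4}+272\Lambda^3\mu/L^2. \tag{18}$$

Suppose not. Then $J>L^{-4}$, and the Cauchy–Schwarz inequality gives $\sum_{i\le L/2}J/f_i>68\Lambda^3$. We shall find a node to which the Patroller is almost certain to return either early or late.

**Choosing the attack.** Each term $J/f_i$ is at most $1$. So we can greedily choose nodes

$$0=y_0<y_1<\dots<y_{34\Lambda^2}\le L/2$$

such that the terms between consecutive nodes have a sum in $[\Lambda,2\Lambda)$. With $\varepsilon=2^{-\Lambda}\le L^{-9}$, we then have $\rho(y_{r-1},y_r)\le\varepsilon$ for every $r$.

For $1\le s\le17\Lambda^2$, let *section* $s$ consist of the lane nodes strictly between $y_{2s-2}$ and $y_{2s}$. Let $\sigma_s$ be the time taken to hit one of these two ends. Let $\theta_s$ be the least integer such that $\Pr_x(\sigma_s>\theta_s)\le1/2$ for every $x$ in the section. By minimality, the section contains a node $x_s$ with

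$$\Pr\nolimits_{x_s}(\sigma_s\ge\theta_s)>1/2.$$

Markov's inequality gives $1\le\theta_s\le4L^4$, so $\lfloor\log_2\theta_s\rfloor$ takes at most $\Lambda$ values. Therefore some sections $s_0<s_1<\dots<s_{16\Lambda}$ share one value. Write

$$\theta=\theta_{s_0},\qquad a=y_{2s_0-2},\qquad z=y_{2s_0-1},\qquad e=y_{2s_0}.$$

Then $\theta_{s_r}>\theta/2$ for all $r$. The Attacker chooses the node $z$ and the delay $d=2\Lambda\theta$.

**Four unlikely events.** Start the Patroller at $z$. Wait until he reaches $x_{s_1}$, and let $D_1$ be the further time he takes to hit an end of section $s_1$. Then wait until he reaches $x_{s_2}$, define $D_2$ in the same way, and continue. By the strong Markov property, $D_1,\dots,D_{16\Lambda}$ are independent, and each exceeds $\theta/2$ with probability more than $1/2$.

Each of the following events has probability at most $\varepsilon$.

1. *He hits neither $a$ nor $e$ by time $d$.* Because he reflects, from any node of section $s_0$ or any leaf attached to it he hits $a$ or $e$ within $\theta+1\le2\theta$ periods with probability at least $1/2$. Apply this $\Lambda$ times. This is the only place where reflection is used.
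2. *He hits $a$ before $L$.* By (16), the probability is at most $\rho(a,z)$.
3. *After first reaching $e$, he visits $z$ before $L$.* By (16), the probability is at most $\rho(z,e)$.
4. *The sum $D_1+\dots+D_{16\Lambda}$ is less than $d$.* Then fewer than $4\Lambda$ of the terms exceed $\theta/2$. By Hoeffding's inequality, the probability is at most $e^{-2\Lambda}$.

Outside events 2 and 4, the Patroller first reaches $L$ along this lane. He passes sections $s_1,\dots,s_{16\Lambda}$ in order, so the disjoint time intervals measured by the $D_r$ have all ended by the time he first reaches node $L/2$. Hence

$$H_L\ge d+L/2. \tag{19}$$

**The interception probability.** Suppose none of the four events occurs. Then the Patroller reaches $e$ by time $d$, and from then on he does not visit $z$ before time $H_L$. By (19), either $T_z\le d$ or $T_z>d+L/2$. Since $m\le L/2$,

$$\Pr\nolimits_z(d<T_z\le d+m-1)\le4\varepsilon.$$

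On the other hand, (16) gives

$$\Pr\nolimits_z(H_L<T_z)\ge P(z,z+1)\big(1-\rho(z,z+1)\big)=J/\nu(z)\ge J.$$

Using (19) again, $\Pr_z(T_z>d)\ge J-2\varepsilon\ge L^{-4}/2$. Thus $\pi_m(z,d)\le8L^{-5}$. This contradicts (15) and proves (18).

### 5.3 Crossing the necklace

Let $F_a$ be the sum of the rates at which the two lanes between $j_{a-1}$ and $j_a$ are crossed towards $j_a$. By (F2), $\kappa(j_{a-1},j_a)=1/F_a$. The quantities $\mu$ of the $2L$ lanes add up to at most $1$. So (17) and (18) give

$$\sum_{a=1}^LF_a\le\frac2{L^3}+\frac{273\Lambda^3}{L^2}\le\frac{274\Lambda^3}{L^2}.$$

Every walk between $j_0$ and $j_L$ passes through the other junctions, so the commute times add. By (3),

$$\frac{4(m-1)}{V_m(P)}\ge\kappa(j_0,j_L)=\sum_{a=1}^L\frac1{F_a}\ge\frac{L^2}{\sum_aF_a}\ge\frac{L^4}{274\Lambda^3}.$$

This is the bound we were seeking.

**Proposition 3.** *For all large even $L$ and all $2\le m\le L/2$, every reflecting patrol $P$ on $N_L$, symmetric or not, satisfies*

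$$V_m(P)\le1096\,\lceil9\log_2L\rceil^3\,\frac{m-1}{L^4}.$$

Propositions 2 and 3, with $n=6L^2-L+3$, give our main result.

**Proposition 4.** *There are absolute constants $c,c'>0$ such that, for all large even $L$ and all $2\le m\le L/2$,*

$$\frac{V(N_L,m)}{V^R(N_L,m)}\ge\frac{cL}{\log^3L}\ge\frac{c'\sqrt n}{\log^3n}.$$

*So for every attack duration $m\ge2$, the conjecture fails by an unbounded factor on planar networks of maximum degree six.*

**Remark.** The patrol $P^*$ is symmetric, while Proposition 3 covers all reflecting patrols. Proposition 4 therefore remains true if the symmetry requirement is dropped from the game.

## 6 General Networks

A *block* of $Q$ is a maximal connected subgraph with no cut node of its own. The blocks of a tree are its edges, and the largest blocks of $N_L$ have $2L$ nodes.

Suppose every block of $Q$ has at most $b$ nodes, and let $P$ be any patrol with $V_m(P)>0$. We convert $P$ into a symmetric reflecting patrol.

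### 6.1 A reversible patrol

Give the edge $uw$ the weight $\gamma(uw)=\nu(u)P(u,w)+\nu(w)P(w,u)$. These weights add up to at most $1$.

Let $x\ne y$ lie in a common block, and run $P$ from $x$ until it hits $y$. The expected numbers of moves along directed edges form a unit flow from $x$ to $y$. By (F2), its value on $(u,w)$ is at most $\kappa(x,y)\nu(u)P(u,w)$.

Removing circulations from this flow leaves a convex combination of simple paths from $x$ to $y$. Each path stays in the block, so it has at most $b-1$ edges. Let $\vartheta(e)$ be the total weight of the paths using the edge $e$. Then $\vartheta(e)\le\kappa(x,y)\gamma(e)$, and (F3) gives

$$R_\gamma(x,y)\le\sum_{e:\,\gamma(e)>0}\frac{\vartheta(e)^2}{\gamma(e)}\le\kappa(x,y)\sum_e\vartheta(e)\le(b-1)\kappa(x,y).$$

Resistances and commute times both add across cut nodes, so this inequality holds for all pairs of nodes. By (3),

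$$R_\gamma(x,y)\le\frac{4(b-1)(m-1)}{V_m(P)}\qquad\text{for all }x,y. \tag{20}$$

Let $\bar\gamma$ be the average of $\gamma$ over the automorphisms of $Q$. By the concavity in (F3), bound (20) also holds for $\bar\gamma$.

Define $P'$ as follows. At a leaf it reflects. At any other node it stays put with probability $1/2$, and otherwise chooses an edge with probability proportional to $\bar\gamma$. This patrol is symmetric, reflecting and reversible. Its weighted degrees, loops included, add up to at most $4$. Hence (F3) gives

$$h(P')\le\frac{16(b-1)(m-1)}{V_m(P)}. \tag{21}$$

### 6.2 Its interception probability

By (5), the patrol $P'$ satisfies (1) at even times with $\eta=1/h(P')$. For odd times, fix $i$ and put

$$q(t)=\Pr\nolimits_i(T_i=t,\ X_1\text{ is not a leaf})\qquad(t\ge2).$$

Since $P'$ reflects, $q(t)=\Pr_i(T_i=t)$ for $t\ge3$. A leaf adjacent to $i$ has a zero row and column in $P'^{(i)}$. So $q$ also has the spectral form (4), with $\psi$ set to zero at those leaves. Thus $q(t)\ge\sum_{s\ge t}q(s)/h(P')$ for even $t\ge2$.

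Inserting one pause at $X_1$ shows that $q(t+1)\ge q(t)/2$. So for odd $t\ge3$,

$$\Pr\nolimits_i(T_i=t)\ge\frac{q(t-1)}2\ge\frac{\Pr_i(T_i\ge t)}{2h(P')}.$$

By (21), we obtain $(m-1)V_2(P')\ge V_m(P)/(32(b-1))$. Then (2) gives

$$V_m(P')\ge\frac{V_m(P)}{32(b-1)+V_m(P)}\ge\frac{V_m(P)}{32b}.$$

We have established the following.

**Proposition 5.** *If every block of $Q$ has at most $b$ nodes, then $V^R(Q,m)\ge V(Q,m)/(32b)$ for every $m\ge2$.*

Finally, apply Proposition 4 with $L$ the largest even integer not exceeding $b/2$. This shows that Proposition 5 is nearly sharp.

**Proposition 6.** *There are absolute constants $c>0$ and $b_0$ such that, for all $m\ge2$ and $b\ge\max(b_0,4m)$,*

$$\frac{cb}{\log^3b}\le\sup_Q\frac{V(Q,m)}{V^R(Q,m)}\le32b,$$

*where the supremum is over networks whose blocks have at most $b$ nodes.*

## 7 Conclusion

For a uniformed Markovian Patroller, the rule of turning back at once from a dead end does not extend from stars to general networks. On trees it can be suboptimal, but it costs at most a constant factor. On networks with long cycles it can cost a factor almost as large as the size of the largest block. The leaves of the necklace let the Patroller make pauses that are both rare and long, so that he can move quickly and still return unpredictably.

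Several questions remain. In terms of the number of nodes alone, our results place the worst loss for fixed $m$ between orders $\sqrt n/\log^3n$ and $n$, and we have not determined the exponent. We do not know whether the logarithmic factor in Proposition 6 is needed. Our examples are also asymptotic, with constants that we have not tried to optimize, and it would be of interest to find the smallest network on which the Patroller should wait at a leaf.
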